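# When Overfitting Comes and Goes: Sharp Shape and Recurrence Laws for Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Which curves can population risk trace while gradient descent trains on one fixed problem? Recent work determines the worst-case risk at each training time separately. We study entire curves of expected excess risk for projected gradient descent on the unit ball, with convex, 1-Lipschitz, $L$-smooth losses, a large sample size $n$, and cumulative step size ranging over $[\sqrt n,q]$. For $1\le L\le\sqrt n$, one instance attains the worst-case order at all these times simultaneously. In the same range, the worst-case envelope and one energy inequality characterize, up to constants and the floor $n^{-1/2}$, all last-iterate curves that change by a bounded factor when time doubles.

We also determine how often risk can rise to $\epsilon$ and fall back to $\epsilon/8$. Take $L=1$, $q\ge n^2$, $\Lambda=\log q$ and $Cn^{-1/2}\le\epsilon\le c$. The maximal count has order $\sqrt{\Lambda/\epsilon}$, capped at $(\Lambda^2/\epsilon)^{1/3}$ for the last iterate, at $(\Lambda^3/\epsilon)^{1/4}$ for the parameter average, and at $1/\epsilon$ for the ridge path. The matching instances have dimension $O(n+\log q)$. Under negative curvature $\rho\le n^{-1/2}$, the counts at a fixed small height become $\Theta(\sqrt{\log q+\rho q})$ for the last iterate and $\Theta(\sqrt{\log q}+\log(1+\rho q))$ for the average.

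## 1 Introduction

A worst-case law for training time does not yet describe a training run. Anonymous (2027) determines the worst-case excess risk of projected gradient descent (PGD) on smooth convex losses. At unit smoothness and cumulative step size $t\ge\sqrt n$, it has order $n^{-1/2}+\min\{1,t/n^{3/2}\}$. The matching instance is built for a prescribed horizon, and its risk stays high afterwards. That work does not assert that one loss follows the envelope. Moreover, the envelope is constant after time $n^{3/2}$, so it places no restriction on the rest of training.

How much more can be said about a single instance? For $1\le L\le\sqrt n$, we show that the lower bound admits the strongest possible improvement after the optimization phase: one instance follows the whole envelope. The upper bound can be supplemented by an energy inequality in logarithmic time. Among curves that vary by bounded factors over bounded time ratios, there is no further restriction beyond constants. Every such curve that obeys these two constraints occurs.

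How often can overfitting be undone? Rapid changes cost more than the energy inequality suggests, and we find the sharp cost of any schedule of rises and recoveries. With no change of step size, the last iterate can move between optimal and constant risk $\Theta(\sqrt{\log q})$ times by time $q\ge n^2$. The ridge path can do so only boundedly often. Near the statistical floor the ranking reverses, and the last iterate, the average and the ridge path separate polynomially.

What makes these curves possible? Our *transfer principle* makes population risk display a chosen convex function along a chosen convex gradient flow, while the training losses do not react to that function. The main contributions are:

- **A shape law.** For $1\le L\le\sqrt n$ and times at least $\sqrt n$, we characterize the doubling last-iterate risk curves and attain the envelope on one instance (Theorems 2.1 and 2.2).
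- **Sharp recurrence laws.** For every $L\ge1$, we price last-iterate cycles above the statistical floor. For $q\ge n^2$ we obtain matching cycle counts for three outputs (Theorems 2.4 and 2.5).
- **Recurrence under weak negative curvature.** For $\rho\le n^{-1/2}$ and $q\ge n^2$, curvature adds order $\sqrt{\rho q}$ constant-height cycles for the last iterate, but only order $\log(1+\rho q)$ for the average (Theorem 3.1).

## 2 Convex losses: shape and recurrence laws

### 2.1 Learning setup and risk curves

An *instance* is a distribution together with jointly measurable losses $f(\cdot,z)$ that are globally 1-Lipschitz and $L$-smooth on $\mathbb R^d$, with $L\ge1$. It is *convex* if the losses are convex. For an i.i.d. sample $S$ of size $n$, write $F_S$ and $F$ for the empirical and population risks, and $F^*=\min_{\mathbb B}F$, where $\mathbb B$ is the unit ball. Throughout, $n$ exceeds a universal constant. Implied constants are universal unless subscripted.

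PGD with a *safe* step $0<\eta\le1/L$ is
$$w_0=0,\qquad w_{j+1}=\Pi_{\mathbb B}(w_j-\eta\nabla F_S(w_j)).$$
Let $w(t)$ interpolate $w(j\eta)=w_j$ linearly. We consider the outputs
$$w(t),\qquad \bar w(t)=\frac1t\int_0^tw(s)\,ds,\qquad w^{\rm r}(t)=\arg\min_{w\in\mathbb B}\Big\{F_S(w)+\frac{\|w\|^2}{2t}\Big\}.$$
Their expected excess risks are $R_{\rm last}(t)$, $R_{\rm av}(t)$ and $R_{\rm ridge}(t)$. At $t=\eta T$, the point $\bar w(t)$ is within $1/(2t)$ of $T^{-1}\sum_{j=1}^Tw_j$. All our instances are fixed before sampling and work for every safe step.

Distances and risks are related by the mutually inverse functions
$$H(s)=\min\{s,Ls^2\},\qquad \alpha(r)=\max\{r,\sqrt{r/L}\}.$$
Put
$$\theta(t)=\min\{1,\sqrt{t/n^{3/2}}\},\qquad \mathsf E(t)=n^{-1/2}+H(\theta(t)),$$
$$t_*=\max\{\sqrt n,n/L\},\qquad \alpha_*=\theta(t_*)=\alpha(n^{-1/2})\ge n^{-1/2}.$$
We have $H(s+s')\le4H(s)+4H(s')$, and $MH(s)\le H(Ms)\le M^2H(s)$ for $M\ge1$. Hence the order of $n^{-1/2}+H(s)$ is unchanged when $s$ is multiplied by a constant or shifted by $O(\alpha_*)$.

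Anonymous (2027, Theorem 2.1) proves that $\mathsf E$ is the worst-case order for the last iterate and the average when $1\le L\le\sqrt n$ and $t\ge\sqrt n$. In particular, in every dimension,
$$R_{\rm last}(t)\le C\,\mathsf E(t).\tag{1}$$
The bound is stated there at grid times and extends between them by convexity. We use it only in Theorem 2.1(i).

### 2.2 The shape law

Call $r:[\sqrt n,q]\to(0,\infty)$ *admissible* if $r=n^{-1/2}+H(\zeta)$ for an absolutely continuous $\zeta$ with
$$\underbrace{0\le\zeta(t)\le\theta(t)}_{\text{envelope}},\qquad \underbrace{\int_{\sqrt n}^q t\,\zeta'(t)^2\,dt\le1}_{\text{energy}}.\tag{2}$$
Call it *$K$-doubling* if $r(s)\le Kr(t)$ whenever $1/2\le s/t\le2$.

**Theorem 2.1** (Shape law). *Let $1\le L\le\sqrt n$ and $q>\sqrt n$.*

*(i) For every convex instance and safe step, there is an admissible $r$ with $n^{-1/2}+R_{\rm last}\asymp r$ on $[\sqrt n,q]$.*

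*(ii) For every admissible $K$-doubling $r$, there is a convex instance of dimension $O(n+\log q)$ with $R_{\rm last}\asymp_K r$ on $[\sqrt n,q]$.*

The envelope itself can be attained by all three outputs together.

**Theorem 2.2** (One instance for all horizons). *For every $L\ge1$, one convex instance of dimension $66n+2$ satisfies*
$$R_{\rm last}(t)\asymp R_{\rm av}(t)\asymp R_{\rm ridge}(t)\asymp\mathsf E(t)\qquad\text{for all }t\ge\sqrt n.$$

Remark 2.3. **The energy constraint is a real restriction.** Take $L=1$ and $t\ge n^{3/2}$. Consider a curve that repeatedly climbs from $n^{-1/2}$ to $1$ and returns, changing by a factor of two whenever time doubles. It obeys the envelope, but each peak uses constant energy. Only boundedly many peaks can therefore be matched within a given constant factor. Slower peaks are cheaper, as the next results quantify.

### 2.3 Cycles of overfitting and recovery

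A window $[a,b]\subset[\sqrt n,\infty)$ is an *$\epsilon$-cycle* of a curve $R$ if
$$R(a)\le\epsilon/8,\qquad R(b)\le\epsilon/8,\qquad \max_{[a,b]}R\ge\epsilon.$$

**Theorem 2.4** (Cost of a schedule). *Let $L\ge1$. Take windows $[a_k,b_k]\subset[\sqrt n,q]$ with disjoint interiors and heights $\epsilon_k\ge16n^{-1/2}$. Put $\delta_k=\log(b_k/a_k)$ and*
$$\mathcal C=\sum_k\alpha(\epsilon_k)^2\big(\delta_k^{-1}+\delta_k^{-2}\big).$$

*(i) If each window is an $\epsilon_k$-cycle of $R_{\rm last}$ for one convex instance and safe step, then $\mathcal C\le C$.*

*(ii) Suppose $\mathcal C\le1$ and $\alpha(\epsilon_k)\le\theta(a_k)$ for all $k$. Then one convex instance of dimension $O(n+\log q)$ has $\max_{[a_k,b_k]}R_{\rm last}\asymp\epsilon_k$ for all $k$, and $R_{\rm last}(t)\asymp n^{-1/2}$ at every $t\ge\sqrt n$ outside $\bigcup_k(a_k,b_k)$.*

For each output, let $N(\epsilon,q)$ be the largest number of $\epsilon$-cycles with disjoint interiors in $[\sqrt n,q]$ that a convex instance can have.

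**Theorem 2.5** (Recurrence laws). *There are universal $C_0,\epsilon_0>0$ with the following property. Let $L\ge1$, $q\ge n^2$ and $C_0n^{-1/2}\le\epsilon\le\epsilon_0$. Write $\Lambda=\log q$ and $\alpha=\alpha(\epsilon)$. For every safe step,*
$$N_{\rm last}\asymp\min\Big\{\frac{\sqrt\Lambda}{\alpha},\frac{\Lambda^{2/3}}{\alpha^{2/3}}\Big\},\qquad N_{\rm av}\asymp\min\Big\{\frac{\sqrt\Lambda}{\alpha},\frac{\Lambda^{3/4}}{\alpha^{1/2}}\Big\},\qquad N_{\rm ridge}\asymp\min\Big\{\frac{\sqrt\Lambda}{\alpha},\frac1{\alpha^2}\Big\}.$$
*The upper bounds are dimension free. The matching instances have dimension $O(n+\log q)$ and risk $O(n^{-1/2})$ at both ends of every cycle.*

Remark 2.6. **Equal envelopes, different trajectories.** At $L=1$, the three outputs have the same worst-case order at each $t\ge\sqrt n$, by Theorem 2.2 and Anonymous (2027, Corollary 4.2). This equivalence does not extend to curves. With logarithmic factors suppressed in the second row, the counts have the following orders.

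| Regime at $L=1$ | Last iterate | Average | Ridge |
|---|---|---|---|
| $\epsilon=\epsilon_0$, $q\ge n^2$ | $\sqrt{\log q}$ | $\sqrt{\log q}$ | $1$ |
| $\epsilon=C_0n^{-1/2}$, $q=n^2$ | $n^{1/6}$ | $n^{1/8}$ | $n^{1/4}$ |

## 3 Beyond convexity: output-dependent recurrence

Now require only that $f(\cdot,z)+\frac\rho2\|\cdot\|^2$ be convex. Let $N^\rho$ denote the cycle count over this class.

**Theorem 3.1** (Recurrence under weak negative curvature). *Let $\epsilon_0$ be a sufficiently small universal constant. For $L\ge1$, $0\le\rho\le n^{-1/2}$, $q\ge n^2$ and every safe step,*
$$N^\rho_{\rm last}(\epsilon_0,q)\asymp\sqrt{\log q+\rho q},\qquad N^\rho_{\rm av}(\epsilon_0,q)\asymp\sqrt{\log q}+\log(1+\rho q).$$
*The upper bounds are dimension free. Dimension $O(n+\log q+\sqrt{\rho q})$ suffices for the lower bounds.*

At $\rho=1/n$, Anonymous (2027, Corollary 3.2) separates the risks of these two outputs by a factor $\log^2n$. At the same curvature and $q=n^2$, their cycle counts are $\Theta(\sqrt n)$ and $\Theta(\log n)$.

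## 4 A general transfer principle

For a finite convex $\Phi$, its *flow* is the solution of $\dot u\in-\partial\Phi(u)$ with $u(0)=0$. Write $\bar u$ for its time average. The *ridge path* $u^{\rm r}(t)$ minimizes $\Phi+\|\cdot\|^2/(2t)$.

**Theorem 4.1** (From deterministic paths to risk curves). *Let $K,L\ge1$. Let $\Phi,h:\mathbb R^D\to[0,\infty)$ be convex, with Lipschitz constants $K/t_*$ and $K$ respectively. Suppose $\Phi$ vanishes at a point of norm at most $K$. There is a convex instance of dimension $66n+1+D$ with the following properties at all $t\ge\sqrt n$.*

*(a) If $h(u(s))\le K\theta(s)$ for all $s>0$, then*
$$R_{\rm last}(t)\asymp_K n^{-1/2}+H(h(u(t))),\qquad R_{\rm av}(t)\asymp_K n^{-1/2}+H(h(\bar u(t))).$$

*(b) If $h(u^{\rm r}(s))\le K\theta(s)$ for all $s>0$, then $R_{\rm ridge}(t)\asymp_K n^{-1/2}+H(h(u^{\rm r}(t)))$.*

The instance grows a sample-dependent *key* of norm about $\theta(t)$. The key cancels the signal $h$ on observed labels and leaves it intact on unseen ones. It remains to design flows, and our main tool for this is a lifting lemma.

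**Lemma 4.2** (Lifting with prescribed timing). *Let $\gamma_0,\gamma_1,\ldots\in\mathbb R^D$ be eventually constant, with $\|\gamma_{j+1}-\gamma_l\|\le\|\gamma_j-\gamma_l\|$ whenever $l>j$. Let $\gamma(t)$ equal $\gamma_0$ on $[0,1]$ and interpolate $\gamma(2^j)=\gamma_j$ linearly. There is a path $z$, with one coordinate per nonzero step and*
$$\|z(t)\|^2\le64\sum_j\|\gamma_{j+1}-\gamma_j\|^2,$$
*such that $(\gamma-\gamma_0,z)$ is the flow of a convex function.*

A unit quarter-turn made in $m$ steps costs $O(1/m)$. Making $N$ turns in $\log q$ steps therefore costs $O(N^2/\log q)$, which explains the count $\sqrt{\log q}$.

## 5 Related work

**Overfitting in convex learning.** Stability bounds (Bousquet & Elisseeff, 2002; Hardt et al., 2016) and lower bounds (Amir et al., 2021; Livni, 2024) describe risk at a given horizon. Burla & Livni (2026) obtain overfitting at time $n^{3/2}$ in linear dimension by linking a sample memory to the code readout of Feldman (2016). Anonymous (2027) proves sharp smooth laws and persistent lower bounds. Our key uses this memory–code architecture. It also uses the centered drive and the extra code coordinate of Anonymous (2027, Appendices E and I.4). We add a logarithmic potential that serves all horizons at once, and a readout controlled by a separate flow.

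**Multiple descent.** Nakkiran et al. (2020) observe epoch-wise double descent, and Heckel & Yilmaz (2021) explain it by superposed bias–variance trade-offs. Chen et al. (2021) prescribe rises and falls of linear-regression risk as the dimension grows. We vary training time over the whole smooth convex class, and give matching bounds on the heights, durations and number of oscillations.

**Geometry of convex flows.** The time-weighted energy inequality is classical (Brézis, 1973). Siegel & Wojtowytsch (2023) characterize the possible decay of the objective being minimized, whereas we study a second function along the path. Gupta et al. (2021) find a square-root-logarithmic path-length law for quadratics. Length alone does not yield cycles, which also require departures from chords. The hypothesis of Lemma 4.2 is self-contractedness (Daniilidis et al., 2010). Durand-Cartagena & Lemenant (2019) realize sufficiently regular, strongly self-contracted curves as convex flows after reparametrization. Our lemma prescribes the timing and pays with extra coordinates. The chain of quarter-circles follows Hundal (2004), in the tradition of Baillon (1978).

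## 6 Conclusion

For $1\le L\le\sqrt n$, the worst-case envelope after time $\sqrt n$ is attained by one instance, and one energy inequality completes the description of doubling last-iterate curves. Overfitting can be undone repeatedly, at sharp rates that distinguish outputs with the same envelope.

The shape law for $L>\sqrt n$ remains open, because our key then grows more slowly than the worst case. For non-doubling curves we characterize cycle schedules but not complete shapes. We make no claim that our losses can be evaluated efficiently.

---

**Reading guide.** Appendix A proves the convex upper bounds. Appendix B proves Theorems 4.1 and 2.2. Appendix C builds the paths for the remaining convex lower bounds. Appendix D proves Theorem 3.1.

## A Restrictions on every risk curve

### A.1 Energy and bending of the projected path

Fix a sample. Put $v_j=(w_{j+1}-w_j)/\eta$, $V_j=\|v_j\|^2\le1$, $V(t)=V_{\lfloor t/\eta\rfloor}$ and $\Delta_j=F_S(w_j)-\min_{\mathbb B}F_S$.

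**Lemma A.1.** *For convex losses, $\int_0^\infty tV\le2$. For $\rho$-weakly convex losses with $0<\rho\le1$, $\int_0^\infty\min\{t,1/\rho\}V\le14$. In both cases, $\int_0^Tt\|\dot{\bar w}\|^2\le\int_0^TtV$ for every $T$.*

*Proof.* For $z\in\mathbb B$, smoothness, weak convexity and projection optimality give
$$F_S(w_{j+1})-F_S(z)\le\frac{\|w_j-z\|^2-\|w_{j+1}-z\|^2}{2\eta}+\frac\rho2\|w_j-z\|^2.$$
Taking $z=w_j$, and then an empirical minimizer, yields
$$\eta V_j\le2(\Delta_j-\Delta_{j+1}),\qquad \eta\sum_{j=1}^J\Delta_j\le\tfrac12+2\rho\eta J.\tag{A.1}$$
Summation by parts gives $\sum_{j\ge1}\min\{j,J\}\eta^2V_j\le1+4\rho\eta J$. Let $J\to\infty$ when $\rho=0$, and take $J=\lceil1/(\rho\eta)\rceil$ otherwise. Each claimed integral is at most $1/2$ plus $3/2$ times the resulting sum.

Finally, $\dot{\bar w}(t)=t^{-2}\int_0^ts\dot w(s)\,ds$. Hence $t\|\dot{\bar w}\|^2\le t^{-2}\int_0^ts^2V(s)\,ds$, and Fubini gives the last claim. □

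**Lemma A.2** (Bending costs speed). *For convex losses, $V$ is nonincreasing and $V(t)\le4/t^2$. If $a\ge1$ and $b\ge a+2$, then on $[a,b]$ the path $w$ differs from the linear interpolation of $w(a)$ and $w(b)$ by at most*
$$4(b-a)\sqrt{V(a-1)-V(b+1)}.$$

*Proof.* Write $g_j=\nabla F_S(w_j)$. For $j\ge1$, the vector $s_j=-v_{j-1}-g_{j-1}$ is an outward normal at $w_j$. Put $p_j=g_j+s_j$. Then
$$\eta p_j=(w_{j-1}-\eta g_{j-1})-(w_j-\eta g_j),\qquad w_j=\Pi_{\mathbb B}(w_j+\eta s_j).$$
The gradient step and the projection are nonexpansive, so $\|v_j\|\le\|p_j\|\le\|v_{j-1}\|$. This proves monotonicity, and Lemma A.1 gives $V(t)\le4/t^2$.

Next, $\langle s_{j+1},v_j\rangle\ge0$ and $g_{j+1}-g_j=p_{j+1}+v_j$. Smooth convexity therefore gives the refined descent inequality (cf. Teboulle & Vaisbourd, 2023)
$$\Delta_j-\Delta_{j+1}\ge-\eta\langle g_{j+1},v_j\rangle+\tfrac\eta2\|g_{j+1}-g_j\|^2\ge\tfrac\eta2\big(\|p_{j+1}\|^2+V_j\big)\ge\eta V_{j+1}.$$

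Let $i=\lfloor a/\eta\rfloor$, $l=\lceil b/\eta\rceil$ and $\bar v=(w_l-w_i)/((l-i)\eta)$. Convexity gives
$$\|p_i\|\,\|w_l-w_i\|\ge\Delta_i-\Delta_l\ge(l-i)\eta V_l.$$
Thus $\sqrt{V_{i-1}}\|\bar v\|\ge V_l$, which implies $\|\bar v\|^2\ge2V_l-V_{i-1}$. The mean of $\|v_j-\bar v\|^2$ over $i\le j<l$ is therefore at most $2(V_{i-1}-V_l)\le2\omega$, where $\omega=V(a-1)-V(b+1)$.

Since $(l-i)\eta\le2(b-a)$, Cauchy–Schwarz gives $\|w(t)-w(a)-(t-a)\bar v\|\le2(b-a)\sqrt\omega$ on $[a,b]$. Apply this at $t$ and at $b$. □

### A.2 A cycle forces a departure from every chord point

Fix a population minimizer $w^*$ and put
$$\Gamma(w)=F(w)-F^*-\langle\nabla F(w^*),w-w^*\rangle.$$
This function is nonnegative, convex, 2-Lipschitz and $L$-smooth. Hence $\|\nabla\Gamma\|^2\le2L\Gamma$ and $\Gamma(y)\le2\Gamma(x)+L\|y-x\|^2$.

For any of the three outputs $\widehat w$, let $G(t)=\mathbb E\Gamma(\widehat w(t))$. Each output has empirical suboptimality at most $2/t$. For PGD this follows from convexity, monotonicity of $\Delta_j$, and $\eta\sum_{j\ge0}\Delta_j\le3/2$. For ridge it follows from the definition.

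Thus $\langle\nabla F_S(w^*),\widehat w-w^*\rangle\le2/t$. Also $\mathbb E\|\nabla F_S(w^*)-\nabla F(w^*)\|\le n^{-1/2}$. Together with optimality of $w^*$, these bounds give
$$0\le R(t)-G(t)\le4n^{-1/2}\qquad(t\ge\sqrt n).\tag{A.2}$$

**Lemma A.3.** *Let $[a,b]$ be an $\epsilon$-cycle with $\epsilon\ge16n^{-1/2}$ and peak time $s$. For every $p\in[0,1]$,*
$$\|\widehat w(s)-(1-p)\widehat w(a)-p\widehat w(b)\|_{L^2}\ge\alpha(\epsilon)/4.$$

*Proof.* Call the left side $e$. By (A.2), $G(s)\ge3\epsilon/4$. By convexity, the expectation of $\Gamma$ at the chord point is at most $\epsilon/8$. Hence $3\epsilon/4\le\epsilon/4+Le^2$ and $3\epsilon/4\le\epsilon/8+2e$. □

### A.3 Proof of Theorem 2.1(i)

The function $\sqrt{\Gamma/L}$ is 1-Lipschitz and $\Gamma$ is 2-Lipschitz. Minkowski's inequality gives, for $s<t$,
$$|\alpha(G(t))-\alpha(G(s))|\le2\int_s^t\sqrt{\mathbb EV}.$$
By (1), $G\le C_1\mathsf E$ for some $C_1\ge3$, so $\alpha(G)\le C_1(\alpha_*+\theta)$. Set $\zeta=(\alpha(G)/C_1-\alpha_*)_+$. Then $\zeta\le\theta$, and Lemma A.1 bounds its energy by $8/C_1^2\le1$. Finally, $\zeta\le\alpha(G)\le C_1(\zeta+\alpha_*)$, and (A.2) completes the comparison. □

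### A.4 Upper bounds in Theorems 2.4 and 2.5

Write $\alpha_k=\alpha(\epsilon_k)$. For the last iterate and the average, Lemma A.3 with $p=0$ and Cauchy–Schwarz give
$$\alpha_k^2/16\le\delta_k\,\mathbb E\int_{a_k}^{b_k}t\|\dot{\widehat w}\|^2\,dt.$$
By Lemma A.1,
$$\sum_k\alpha_k^2/\delta_k\le32.\tag{A.3}$$

**Last iterate.** The speed is at most $2/\sqrt n$ on every window, and risk rises by at least $14/\sqrt n$. Hence $b_k-a_k\ge7$. If $\delta_k\le1$, then $b_k-a_k\le2a_k\delta_k$, and Lemmas A.2 and A.3 give
$$\alpha_k^2/\delta_k^2\le Ca_k^2\,\mathbb E[V(a_k-1)-V(b_k+1)].$$
The positive measure $-dV$ satisfies $\int t^2(-dV)=2\int tV\le4$. The intervals $(a_k-1,b_k+1]$ cover each point at most twice, and $t\ge a_k/2$ on the $k$th. So the displayed terms have bounded sum. Windows with $\delta_k>1$ are covered by (A.3). This proves Theorem 2.4(i).

**Average.** For $t\in[a,b]$,
$$\bar w(t)=\frac at\bar w(a)+\Big(1-\frac at\Big)w(a)+e(t),\qquad e(t)=\frac1t\int_a^t\big(w(\tau)-w(a)\big)\,d\tau,$$
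and $\|e(t)\|\le\delta\int_a^b\sqrt V$. With $p=(1-a/s)/(1-a/b)$, the vector in Lemma A.3 equals $e(s)-pe(b)$. Therefore $\alpha_k^2/16\le4\delta_k^3\,\mathbb E\int_{a_k}^{b_k}tV$, and
$$\sum_k\alpha_k^2/\delta_k^3\le128.\tag{A.4}$$

**Ridge.** For $s<t$, write $x=w^{\rm r}(s)$ and $y=w^{\rm r}(t)$. Monotonicity of the constrained subdifferential gives $\langle x/s-y/t,y-x\rangle\ge0$. Equivalently,
$$\|y-x\|^2\le\frac{t-s}{t+s}\big(\|y\|^2-\|x\|^2\big).$$
Thus $\|w^{\rm r}\|^2$ is nondecreasing, and it is at most one. Lemma A.3 with $p=0$ yields
$$\sum_k\alpha_k^2\max\{1,1/\delta_k\}\le16.\tag{A.5}$$

For $N$ cycles, $\sum_k\delta_k\le\Lambda$, so $\sum_k\delta_k^{-j}\ge N^{j+1}/\Lambda^j$ by Jensen's inequality. Substituting into Theorem 2.4(i) and (A.3)–(A.5) proves the upper bounds of Theorem 2.5. □

## B Proof of the transfer principle

Put $\lambda=4/L$ and let
$$\mathsf Mg(x)=\min_p\Big\{g(p)+\frac{\|x-p\|^2}{2\lambda}\Big\}$$
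be the Moreau envelope. For convex Lipschitz $g\ge0$, it is convex and $L/4$-smooth, satisfies $0\le\mathsf Mg\le g$, and has no larger Lipschitz constant. Its gradient is $(x-p)/\lambda\in\partial g(p)$, where $p$ is the minimizer.

The *descent path* of a smooth function is its linearly interpolated, unprojected gradient descent from zero with step $\eta$. We use two standard facts about the flow of a convex $\Phi\ge0$: its speed is nonincreasing, and $\int_0^\infty\|\dot u\|^2\le\Phi(0)$ (Brézis, 1973).

### B.1 Smoothing and discretization, uniformly in time

**Lemma B.1.** *Let $\Phi\ge0$ be convex and $\ell$-Lipschitz. The descent path of $\mathsf M\Phi$ stays within $\sqrt{\lambda\Phi(0)/2}$ of the flow of $\Phi$. The ridge paths of the two functions stay within $2\lambda\ell$ of each other.*

*Proof.* At time $t=j\eta+s$ with $0<s<\eta$, the descent path is $x(t)=p+(\lambda-s)g$, where $g=\nabla\mathsf M\Phi(x_j)\in\partial\Phi(p)$. Put $\xi=-\dot u(t)$. Monotonicity of $\partial\Phi$ gives
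$$\frac12\frac d{dt}\|x-u\|^2=\langle\xi-g,p-u\rangle+(\lambda-s)\langle\xi-g,g\rangle\le\frac\lambda4\|\xi\|^2.$$
Integration proves the first claim.

The optimality conditions show that the ridge path of $\mathsf M\Phi$ is $\frac t{t+\lambda}u^{\rm r}(t+\lambda)$. The path $u^{\rm r}$ starts at zero and is $\ell$-Lipschitz, which proves the second claim. □

### B.2 A key that grows at every horizon

Labels are uniform on $[2n]$. Set
$$a_0=\frac1{16n},\qquad b_0=\frac{a_0}2,\qquad\kappa=b_0^2\sqrt n,\qquad m_0=\frac2{\sqrt n},\qquad\xi_i=\frac{n^{-1}\mathbf 1-2e_i}{8}\in\mathbb R^{2n}.$$
Then $\|\xi_i\|\le1/4$ and $\mathbb E\xi_Z=0$.

**The sample.** If label $i$ occurs $N_i$ times, the empirical mean $\mu$ of the vectors $\xi_{Z_j}$ has $\mu_i=(1-2N_i)/(8n)$. Thus $|\mu_i|\ge2a_0$, and $\sigma=\operatorname{sign}\mu$ equals $+1$ exactly on unseen labels.

If $X$ counts pairs of equal observations, then $\|\mu\|^2=(2n+8X)/(64n^2)$. The collision indicators are pairwise independent, so $X$ has mean and variance at most $n/4$. By Chebyshev's inequality, the event
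$$\mathcal E=\{\|\mu\|^2\le1/(8n)\}$$
has probability at least $1-1/n$.

**The code.** Choose unit vectors $c_v\in\mathbb R^{64n}$, indexed by $v\in\{\pm1\}^{2n}$, with pairwise inner products at most $1/2$. Normalized random sign vectors work with positive probability, since $2^{4n}e^{-8n}<1$. Define unit vectors
$$d_v=\tfrac12(c_v,\sqrt3),\qquad o_v=\tfrac12(\sqrt3c_v,-1).$$
They satisfy
$$\langle d_v,d_{v'}\rangle\ge\tfrac12,\qquad\langle o_v,d_v\rangle=0,\qquad\langle o_v,d_{v'}\rangle\le-\tfrac15\quad(v\ne v').\tag{B.1}$$

**The potential.** Let $\psi$ be the convex function that vanishes on $[1/5,\infty)$, has $-\psi'(s)=\min\{b_0,\kappa/s\}$ on $(0,1/5)$, and has $-\psi'=b_0$ on the negative axis. Then $\psi(0)\le b_0/5$, and
$$\psi(s/2)-\psi(s)\le\min\{b_0s,\kappa\}\qquad(s\ge0).\tag{B.2}$$
Its flow equals $b_0t$ until time $\sqrt n$, and $\min\{\sqrt{\kappa(2t-\sqrt n)},1/5\}$ afterwards. Its ridge path is $\min\{b_0t,\sqrt{\kappa t},1/5\}$. Both paths are at most $\theta(t)$ always, and at least $\theta(t)/32$ for $t\ge\sqrt n$.

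Let $s(t)$ be the descent path or the ridge path of $\mathsf M\psi$. Each descent step moves toward a proximal point in $[0,1/5]$. With Lemma B.1 and its ridge formula, this gives
$$0\le s(t)\le\min\{b_0t,\tfrac15\},\qquad s(t)\ge\theta(t)/32-\tfrac12n^{-1/2}.\tag{B.3}$$

Let $\mathrm{Hub}(x)$ equal $\|x\|^2/2$ in the unit ball and $\|x\|-1/2$ outside it. Define
$$P(x,y)=\max_v\big[a_0\langle v,x\rangle+\psi(\langle d_v,y\rangle)\big]\ge0,\qquad W_S(x,y)=\mathsf MP(x,y)+m_0\mathrm{Hub}(x)-\langle\mu,x\rangle.$$

**Lemma B.2.** *On $\mathcal E$, let $(x(t),y(t))$ be the descent or ridge path of $W_S$, and let $s(t)$ be the same kind of path for $\mathsf M\psi$. There is a path $x^\circ$ with $\|x^\circ\|\le1/5$ and $\sigma_ix_i^\circ(t)\ge\frac{a_0}4\min\{t,\sqrt n/2\}$ such that*
$$\|(x(t),y(t))-(x^\circ(t),s(t)d_\sigma)\|\le\tfrac12n^{-1/2}.$$

*Proof.* Define
$$x^\circ(t)=5\beta a_0\sigma+(1-\beta)\frac{\mu-a_0\sigma}{m_0}.$$
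For descent take $\beta=(1-\eta m_0)^j$ at $t=j\eta$ and interpolate. For ridge take $\beta=1/(1+m_0t)$. The norm bound follows from $\mathcal E$. At grid times for descent, and at all times for ridge, $1-\beta\ge m_0t/(1+m_0t)$. Since $1/m_0\ge10$,
$$\sigma_ix_i^\circ(t)\ge5a_0+\tfrac{a_0}4\min\{t,\sqrt n/2\}.$$
This also implies the stated lower bound between grid times.

We compute the gradient of $\mathsf MP$ at $(x^\circ,sd_\sigma)$. The branch $v=\sigma$ alone has proximal point $(x^\circ-\lambda a_0\sigma,s'd_\sigma)$, with $0\le s'\le b_0(t+4)$. At this point, every other branch loses at least
$$2a_0\Big(a_0+\frac{a_0}4\min\{t,\sqrt n/2\}\Big)\ge\min\{b_0^2(t+4),\kappa\}$$
in its linear term. By (B.1) and (B.2), it gains no more than this amount in its $\psi$ term. The branch $\sigma$ is therefore active, and its proximal point is also that of $P$. Hence
$$\nabla\mathsf MP(x^\circ,sd_\sigma)=\big(a_0\sigma,(\mathsf M\psi)'(s)d_\sigma\big).$$

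Consequently $(x^\circ,sd_\sigma)$ is exactly the descent path of $W_S$ started at $(5a_0\sigma,0)$, or the ridge path centered there. Gradient steps and proximal maps are nonexpansive, and $\|5a_0\sigma\|\le n^{-1/2}/2$. □

### B.3 A readout that the training sample does not activate

The next proposition allows a nonconvex potential, as needed in Appendix D.

**Proposition B.3.** *Let $\Psi\ge0$ be $\frac14$-Lipschitz, $\frac L4$-smooth and $\rho$-weakly convex on $\mathbb R^D$. Let $h\ge0$ be convex and 1-Lipschitz. Define*
$$Q_i(y,u)=\Big(\max_{v:\,v_i=+1}\langle o_v,y\rangle+h(u)-n^{-1/2}\Big)_+,$$
$$f_i(x,y,u)=\mathsf MP(x,y)+m_0\mathrm{Hub}(x)-\langle\xi_i,x\rangle+\Psi(u)+\tfrac14\mathsf MQ_i(y,u).$$
*This is a $\rho$-weakly convex instance. Let $u(t)$ be the descent path of $\Psi$, or its ridge path if $\rho=0$. Suppose that, for all $t$,*
$$\|u(t)\|\le\tfrac12,\qquad h(u(t))\le\big(\theta(t)+n^{-1/2}\big)/160.\tag{B.4}$$
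*For a corresponding output $\widehat u$ and $t\ge\sqrt n$, put $r=n^{-1/2}+H(h(\widehat u(t)))$. Then*
$$cr-\min_{\|u\|\le1/5}\Psi(u)\le R(t)\le Cr+\Psi(\widehat u(t)).$$

*Proof.* **Regularity.** All terms other than $\Psi$ are convex. The Lipschitz constant is at most $O(n^{-1/2})+\frac14+\frac14+\frac{\sqrt2}4<1$. The smoothness is at most $\frac L4+m_0+\frac L4+\frac L{16}\le L$.

**Trajectory.** Work on $\mathcal E$ and combine the path of Lemma B.2 with $u(t)$. The combined path has squared norm at most $3/8$. If label $i$ was observed, every $v$ in $Q_i$ differs from $\sigma$. By (B.1), (B.3) and (B.4), the expression inside $Q_i$ is at most
$$-s(t)/5+h(u(t))-\tfrac12n^{-1/2}\le0.$$
All training readouts therefore vanish along the combined path. Their gradients vanish too, because they are smooth and nonnegative. The combined path is thus the actual PGD path, or the actual ridge path.

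**Risk.** Each output inherits $\|\widehat y-\widehat sd_\sigma\|\le n^{-1/2}/2$ with $\widehat s\ge0$. Hence $Q_i\le h(\widehat u)$ for all labels. Choosing $v=\sigma$ gives $Q_i\ge h(\widehat u)-\frac32n^{-1/2}$ for unseen labels, which form at least half of all labels. Moreover,
$$H(Q_i)/64\le\mathsf MQ_i\le H(Q_i).$$
The lower bound holds because $Q_i$ is $\sqrt2$-Lipschitz, so halving its value requires a move of at least $Q_i/\sqrt8$. The upper bound holds because $\mathsf MQ_i\le Q_i$, and raising the last coordinate of $y$ by $2Q_i$ makes $Q_i$ zero.

The linear term of $f_i$ has mean zero, and the other terms are nonnegative. For $t\ge\sqrt n$, Lemma B.2 gives $1/256\le\|\widehat x\|\le1/4$. Hence $m_0\mathrm{Hub}(\widehat x)\asymp n^{-1/2}$. Also $\mathsf MP\le Cn^{-1/2}$ on the ball. Thus $F(\widehat w)-\Psi(\widehat u)\asymp r$ on $\mathcal E$.

Finally, take $x=0$, $y=(0,\tfrac12)$ and $\|u\|\le1/5$. Then $P=0$. Since $h(u)\le h(0)+1/5\le1/4$, every $Q_i$ vanishes too. Therefore $0\le F^*\le\min_{\|u\|\le1/5}\Psi$. Off $\mathcal E$, the excess risk lies in $[0,2]$. Taking expectations finishes the proof. □

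### B.4 Proofs of Theorems 4.1 and 2.2

Put $k=1/(5K)$ and $\Phi_0(u)=k^2\Phi(u/k)$. The flow and ridge path of $\Phi_0$ are $k$ times those of $\Phi$. It is $1/(5t_*)$-Lipschitz, has a zero of norm at most $1/5$, and satisfies $\Phi_0(0)\le1/(25t_*)$.

Apply Proposition B.3 with $\Psi=\mathsf M\Phi_0$ and readout $kh(u/k)/(160K)$. Neither path of $\Psi$ moves farther from a minimizer than its starting point, so both have norm at most $2/5$. Since $Lt_*\ge n$, Lemma B.1 puts them within $n^{-1/2}$ of the corresponding paths of $\Phi_0$. This verifies (B.4).

The minimum in Proposition B.3 is zero, and $\Psi(\widehat u)\le\Psi(0)\le n^{-1/2}$. The tracking error is absorbed by the floor. This proves Theorem 4.1.

For Theorem 2.2, take $\Phi=\psi$, $h(u)=u_+$ and $K=1$. Both paths were computed in Section B.2. The flow is concave and nondecreasing, so its average lies between half of it and itself. □

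## C Matching paths

An *octave* is an interval $I_j=[2^j,2^{j+1}]$.

### C.1 Polygonal flows and the lifting lemma

Let $u$ be piecewise linear with finitely many pieces, start at zero, and be eventually constant. Call it a *clock* if
$$B_u(s,t):=\int_s^t\langle\dot u(s)-\dot u(\tau),\dot u(\tau)\rangle\,d\tau\ge0$$
for every $t\ge0$ and every non-breakpoint $s$, including when $t<s$. The quantity $B_u$ is additive over coordinates, so direct sums of clocks are clocks. It is nonnegative for concave nondecreasing scalar paths.

The next lemma is the usual interpolation by tangent planes (see Taylor et al., 2017).

**Lemma C.1.** *A clock is the flow of a convex $\Phi\ge0$ that vanishes at $u(\infty)$. If $\|u\|\le K$ and $u$ is linear on $[0,t_*]$, then $\Phi$ is $K/t_*$-Lipschitz.*

*Proof.* Put $e(s)=\int_s^\infty\|\dot u\|^2$ and
$$\Phi(x)=\max_s\big[e(s)-\langle\dot u(s),x-u(s)\rangle\big].$$
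There is one affine function per piece, and the last is zero. At $x=u(t)$, the function indexed by $s$ equals $e(t)-B_u(s,t)$. Hence $s=t$ is a maximizer, and $-\dot u(t)\in\partial\Phi(u(t))$. The Lipschitz constant is at most the maximal speed, which is the initial speed $\|u(t_*)\|/t_*$. □

*Proof of Lemma 4.2.* Put $g_j=(\gamma_{j+1}-\gamma_j)/2^j$. Let $z_j$ start at zero and have speed
$$4\|g_j\|\text{ on }[0,2^j],\qquad2\|g_j\|\text{ on }I_j,\qquad\|g_j\|\text{ on }I_{j+1},\qquad0\text{ afterwards}.$$
Its final value is $8\|\gamma_{j+1}-\gamma_j\|$, which gives the norm bound. Each $B_{z_j}$ is nonnegative. We check that $B=B_\gamma+\sum_jB_{z_j}\ge0$. This is immediate when $s<1$, or when $s$ and $t$ share an octave. So let $s\in I_j$.

Suppose $t<2^j$. On $[t,2^j]$, the path $\gamma$ contributes at rate $\|\dot\gamma\|^2-\langle g_j,\dot\gamma\rangle\ge-\|g_j\|^2/4$. The coordinate $z_j$ contributes at rate $8\|g_j\|^2$.

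Suppose $t>2^{j+1}$. Each $z_l$ with $l>j$ contributes at rate $4\|g_l\|^2$ on $I_l$, and $z_j$ contributes at rate $\|g_j\|^2$ on $I_{j+1}$. Therefore
$$B(s,t)\ge\langle g_j,\gamma(t)-\gamma_{j+1}\rangle+3\int_{2^{j+1}}^t\|\dot\gamma\|^2+\|g_j\|^2\min\{t-2^{j+1},2^{j+1}\}.$$
For $t\in I_{j+1}$, the right side is a nonnegative multiple of $\langle g_j,g_{j+1}\rangle+3\|g_{j+1}\|^2+\|g_j\|^2\ge0$.

For later $t$, the hypothesis gives $\langle g_j,\gamma_l-\gamma_{j+1}\rangle\ge-2^{j-1}\|g_j\|^2$ for all $l>j$. The same bound holds for the convex combination $\gamma(t)$, and the last term compensates for it. Thus $(\gamma-\gamma_0,z)$ is a clock. □

**Lemma C.2** (A reusable switch). *Let $A>0$. Let $T_1<\dots<T_p$ be nonoverlapping intervals in $[t_*,\infty)$, where $T_k$ consists of $m_k\ge1$ consecutive octaves. There is a clock $u$, linear on $[0,t_*]$ and of dimension at most $1+2\sum_km_k$, with*
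$$\|u\|^2\le A^2\Big(4+160\sum_k1/m_k\Big).$$
*It has marked coordinates with values in $[0,A]$. All of them vanish before $T_1$, and from the end of each even-indexed interval to the start of the next interval. After each odd-indexed interval, one of them equals $A$ until the next interval starts.*

*Proof.* Start at $Ae_0$. During $T_k$, move from $Ae_{k-1}$ to $Ae_k$ in $m_k$ equal angular steps along the quarter-circle. Rest during all other octaves.

All points have norm $A$, so the hypothesis of Lemma 4.2 reads $\langle\gamma_{j+1}-\gamma_j,\gamma_l\rangle\ge0$. If $\gamma_l$ is on the current arc, this holds because the step reduces the angle to it. Otherwise $\gamma_l$ is a nonnegative combination of $e_k,e_{k+1},\dots$, and the step increases coordinate $k$ without changing higher coordinates.

The squared steps in $T_k$ sum to at most $A^2\pi^2/(4m_k)$. Apply Lemma 4.2 and mark the coordinates $e_k$ with odd $k$. □

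The *signal* of a switch is the positive part of its largest marked coordinate. It is convex and 1-Lipschitz.

### C.2 Proof of Theorem 2.1(ii)

Put $M=4K^2$ and $A_i=M^i\alpha_*$. For $i\ge1$, a *crossing of band $i$* is an interval at whose ends $\zeta$ takes the two values $A_{i-1}$ and $A_i$, and inside which it lies strictly between them. All crossings of all bands have disjoint interiors. Since $\zeta\le\theta$, they lie in $[t_*,q]$. Within a band they alternate in direction, starting upward.

Across a crossing $[a,b]$, the curve $r$ changes by a factor of at least $M/2>K^2$. Hence $b/a>4$, and the crossing contains $m\ge\frac13\log(b/a)$ full octaves. Cauchy–Schwarz gives
$$\frac{A_i^2}{m}\le C\,\frac{(A_i-A_{i-1})^2}{\log(b/a)}\le C\int_a^bt\,\zeta'(t)^2\,dt.$$

For each crossed band, use a switch of amplitude $A_i\le1$ that turns during these octaves. By (2) and $\sum_iA_i^2\le2$, the direct sum $u$ has bounded norm. Its dimension is $O(\log q)$. Let $h$ be the maximum of the signals. If no band is crossed, take $u=0$ and $h=0$.

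Signal $i$ equals $A_i$ when $\zeta\ge A_i$, and vanishes when $\zeta\le A_{i-1}$. Thus, on $[\sqrt n,q]$,
$$h(u)\le M\zeta\le M\theta,\qquad\zeta\le M\max\{h(u),\alpha_*\}.$$
Before time $\sqrt n$ the signal is zero, and after time $q$ it is constant. Theorem 4.1 now gives $R_{\rm last}\asymp_Kr$. □

### C.3 Proof of Theorem 2.4(ii)

Since $\theta(a_k)\ge\alpha_k\ge\alpha_*$, every window starts at or after $t_*$. Call a window *long* if $b_k/a_k\ge2^8$, and *short* otherwise.

**Short windows.** Put $s_k=(a_k+b_k)/2$ and use the three-dimensional clock
$$\frac{\alpha_k}{b_k-a_k}\big(\min\{t,a_k\},\ \min\{t,s_k\},\ \min\{t,b_k\}\big).$$
Its squared norm is $O(\alpha_k^2/\delta_k^2)$. The signal $(2u_2-u_1-u_3)_+$ vanishes outside the window and has maximum $\alpha_k/2$.

**Long windows.** Round $\alpha_k$ up to a power of two, and use one switch for each resulting amplitude. A long window contains $p\ge6$ full octaves. With $m=\lfloor(p-4)/2\rfloor\asymp\delta_k$, turn the switch on during the first $m$ octaves, rest for one, and turn it off during the next $m$. At least three idle octaves remain. The switches have total squared norm $O(1+\sum_k\alpha_k^2/\delta_k)$.

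Take the direct sum of these clocks and the maximum of their signals. The norm is bounded because $\mathcal C\le1$. The signal vanishes outside the open windows, and its maximum in window $k$ lies in $[\alpha_k/2,2\alpha_k]$. It is therefore at most $2\theta$, and Theorem 4.1 applies.

Finally, $\alpha_k^2\ge1/n$ and $\mathcal C\le1$ allow at most $\sqrt{n\log q}$ windows. The dimension is thus $O(n+\log q)$. □

### C.4 Lower bounds in Theorem 2.5

Let $J\asymp\Lambda$ be the number of octaves in $[n^{3/2},q]$. We may assume $J\ge64$. Put $\alpha'=C_2\alpha(\epsilon)$.

Each construction below applies Theorem 4.1 with a universal $K$. Its signal at the relevant output is zero at the window endpoints and at least $\alpha'/8$ somewhere inside. Choose $C_2$ so that this gives risk at least $\epsilon$. Then choose $\epsilon_0$ so that $\alpha'\le1$, and $C_0\ge16$ so that the endpoint risk is at most $\epsilon/8$.

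All paths below are bounded and linear on $[0,n^{3/2}]$, and $h(0)=0$. The condition $h(u)\le K\theta$ is therefore automatic.

**Last iterate.** Split the $J$ octaves into $\lfloor\frac12\min\{\sqrt J/\alpha',(J/\alpha')^{2/3}\}\rfloor$ windows of equal logarithmic length and height $H(\alpha')$. Their cost is at most one, so Section C.3 applies.

**Average, when $\alpha'^2J\ge1$.** Use $\lfloor\sqrt J/(8\alpha')\rfloor$ equal windows in Section C.3. They are long, have cost at most one, and use a single switch of amplitude $A\in[\alpha',2\alpha')$.

At the end of a resting octave, one marked coordinate has equaled $A$ for half of the elapsed time. Its average is at least $A/2$. At a window's end $b$, all marked coordinates have vanished on $[b/8,b]$. Their averages are at most $A/8$. Replace the signal $h$ by $(h-A/8)_+$.

**Average, when $\alpha'^2J<1$.** Put $A=J^{-1/2}$ and $M=\lfloor\sqrt{A/\alpha'}\rfloor$. For each octave $[\tau,2\tau]$, write $x=t/\tau$ and use the planar clock $u=A(\min\{x,1\},\min\{x,2\})$. The direct sum has squared norm at most $5$.

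Split $[1,2]$ into $M$ equal intervals $[p,p']$. For each, define the 9-Lipschitz affine function
$$\ell(u)=A(p+p')-2u_2-2pp'(A-u_1).$$
Direct integration gives
$$\frac{\ell(\bar u(t))}A=\begin{cases}p+p'-2pp'+(pp'-1)x,&x\le1,\\ (x-p)(p'-x)/x,&1\le x\le2,\\ p+p'-4+(4-pp')/x,&x\ge2.\end{cases}$$
The first branch is nondecreasing and the third is nonincreasing. Hence $\ell(\bar u)\le0$ for $x\notin(p,p')$. At the midpoint, $\ell(\bar u)\ge A/(8M^2)\ge\alpha'/8$. Let $h$ be the maximum of zero and all these functions. This gives $JM\asymp\Lambda^{3/4}/\alpha^{1/2}$ cycles.

**Ridge.** Use $J'=\min\{J,\lfloor\alpha'^{-2}\rfloor\}$ octaves. Put $A=J'^{-1/2}$ and $M=\lfloor A/\alpha'\rfloor$. Give each octave $[\tau,2\tau]$ two coordinates, both equal to $At/\tau$ until time $\tau$.

Split the octave into $M$ equal windows. The first coordinate grows at speed $A/(2\tau)$ during the first half of each window, and the second does so during the second half. Otherwise they rest. Their difference vanishes outside the open windows and peaks at $A/(4M)\ge\alpha'/4$.

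Each coordinate $u$ is nondecreasing and at most $5A/4$. The ratio $u(t)/t$ is nonincreasing, since $\dot u\le u/t$. With $\sup\varnothing=0$, define
$$\phi(z)=\int_z^\infty\sup\{u(t)/t:u(t)\ge s\}\,ds.$$
This function is nonnegative, convex and $A/\tau$-Lipschitz, and it vanishes at $u(\infty)$. The integrand is at least $u(t)/t$ for $s<u(t)$, and at most $u(t)/t$ for $s>u(t)$. Hence $-u(t)/t\in\partial\phi(u(t))$, so $u$ is the ridge path of $\phi$.

Sum these potentials, and let $h$ be the largest positive part of the differences. Theorem 4.1(b) gives $J'M\asymp\min\{\sqrt\Lambda/\alpha,1/\alpha^2\}$ cycles. □

## D Proof of the recurrence law under weak negative curvature

The case $\rho=0$ is contained in Theorem 2.5, so assume $\rho>0$.

### D.1 Upper bounds

Since $F$ is 1-Lipschitz, every cycle uses expected path length at least $7\epsilon_0/8$. By Lemma A.1 and Cauchy–Schwarz, the length of $w$ on $[1,q]$ is at most $\sqrt{14(\log q+\rho q)}$.

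For the average, put $T=\min\{q,1/\rho\}$. Its length on $[1,T]$ is at most $\sqrt{14\log q}$ by the same lemma. Its speed is always at most $2/t$, so its length on $[T,q]$ is at most $2\log(1+\rho q)$.

### D.2 A chain of saddles

The convex construction supplies order $\sqrt{\log q}$ cycles. We may therefore assume that $\rho q$ exceeds a large constant. We use power-method dynamics that visit saddles in sequence. Chains of saddles also appear in Du et al. (2017).

Let $\rho'=c_0\rho$ for a small universal $c_0$. Take $\beta_1,\dots,\beta_M>0$ with sum at most $\rho'/2$, and put $\kappa_k=\sum_{l>k}\beta_l$. Define
$$\Psi_0(z)=\chi(\|z\|^2)\Big[\frac12\sum_{k=0}^M\kappa_kz_k^2+4\rho'\big(\|z\|^2-\tfrac1{16}\big)^2\Big].$$
Here $\chi\ge0$ is a fixed smooth cutoff, equal to one on $[0,1]$ and zero beyond $2$. For small $c_0$, the value, gradient and Hessian of $\Psi_0$ have norm at most $\rho$, uniformly in $M$.

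Start descent at a positive vector $z(0)$ of norm $1/4$, specified by the log-ratios $\ell_k=\log(z_k/z_{k-1})$. Within a step, for $0\le s\le\eta$,
$$z_k(j\eta+s)=z_k(j\eta)\big(1+s(g_j-\kappa_k)\big),\qquad g_j=\rho'\big(1-16\|z(j\eta)\|^2\big).$$
The new norm lies between the images of the old norm under
$$x\mapsto x\big(1+s\rho'(\tfrac12-16x^2)\big)\qquad\text{and}\qquad x\mapsto x\big(1+s\rho'(1-16x^2)\big).$$
These maps increase on $[0,1/4]$ and fix $1/\sqrt{32}$ and $1/4$ respectively. Hence $1/\sqrt{32}\le\|z\|\le1/4$ at all times. Differentiation gives
$$\dot\ell_k=\frac{\beta_k}{(1+s(g_j-\kappa_k))(1+s(g_j-\kappa_{k-1}))}\in[\beta_k/2,2\beta_k].\tag{D.1}$$

Say that coordinate $k$ *dominates* if $\ell_l\ge2$ for $l\le k$ and $\ell_l\le-2$ for $l>k$. Then $z_l\le e^{-2|l-k|}z_k$. It follows that $z_k\ge1/6$, and every other coordinate is at most $1/29$.

Apply Proposition B.3 in the variable $u=z-z(0)$, with
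$$\Psi(u)=\Psi_0(z),\qquad h(u)=\tfrac1{160}\Big(\max_{k\text{ odd}}z_k-\tfrac1{16}\Big)_+.$$
Condition (B.4) holds provided that coordinate $0$ dominates until time $n^{3/2}$. Since $\Psi\le\rho\le n^{-1/2}$, a zero signal gives risk $O(n^{-1/2})$. A signal bounded below by a universal constant gives risk at least $\epsilon_0$, once $\epsilon_0$ is small enough.

**Last iterate.** Take $M=\lfloor\sqrt{\rho'q/40}\rfloor$, $\beta_k=\beta=\rho'/(2M)$ and $\ell_k(0)=-4(M+k)$. Coordinate $0$ dominates until time $2M/\beta\ge q/40\ge n^{3/2}$.

The denominator in (D.1) increases with $k$. Therefore $\ell_k-\ell_{k+1}\ge4$ at all times, and coordinate $k$ dominates when $\ell_k$ reaches $2$. These times increase with $k$ and are at most $20M/\beta\le q$. Alternating odd and even coordinates gives $\lfloor M/2\rfloor\asymp\sqrt{\rho q}$ cycles.

**Average.** Put $\tau_0=\max\{n^{3/2},1/\rho'\}$ and $\tau_k=120^k\tau_0$. Let $M$ be the largest index with $30\tau_M\le q$. Take $\beta_k=4/\tau_k$ and $\ell_k(0)=-4$.

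By (D.1), coordinate $0$ dominates on $[0,30\tau_0]$, and coordinate $k$ dominates on $[3\tau_k,30\tau_k]$. At time $30\tau_k$, the average of coordinate $k$ is at least $3/20$. Every other average is at most $1/29+1/40<1/16$. This gives $\lfloor M/2\rfloor$ cycles. Finally,
$$q/\tau_0\ge\min\{q^{1/4},\rho'q\}\ge(\rho'q)^{1/4},$$
so $M\gtrsim\log(1+\rho q)$.

For each output, taking the better of the convex instance and the saddle instance proves Theorem 3.1. □
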